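# Minimax Limits of Shape-Constrained Causal Mediation Analysis with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

With a $d$-dimensional continuous treatment, natural direct and indirect effects are contrasts of a surface indexed by two treatment levels. Xu, Sani, Shpitser and Ghassami estimate this surface by a multiply robust kernel method, at the pointwise rate $n^{-2/(d+4)}$, when the nuisance functions are three times differentiable in the treatment. We determine how far shape constraints on the surface can replace this smoothness. We use root mean integrated squared error, and assume bounded outcomes, densities bounded away from zero and infinity, and nuisance estimates whose accuracy is restricted only through the pairwise products of their errors. Let the surface be constrained by placing its two families of sections in bounded star-shaped classes that contain small increasing linear functions. We prove that the minimax error equals, up to constants, the sum of the product bounds and the minimax errors of two $d$-dimensional regressions over those classes. The complexity of the $2d$-dimensional surface does not enter. When the products are negligible, the minimax rate for a concave surface and for both effects is $n^{-2/(d+4)}$, with no differentiability. If the surface is Lipschitz and concave in each treatment level separately, it keeps this rate, but the rate for each effect falls to $n^{-1/(d+2)}$.

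## 1 Introduction

Mediation analysis divides the effect of a treatment into a part that passes through a mediator and a part that does not (Robins and Greenland, 1992; Pearl, 2001). Both parts are contrasts of $\psi_0(a,a')$, the mean outcome when the treatment is set to $a$ and the mediator responds to $a'$. For a binary treatment, Tchetgen Tchetgen and Shpitser (2012) gave efficient and multiply robust estimators. For a continuous treatment of dimension $d$, the target is a function of $2d$ variables.

Existing estimators of this function rely on smoothness. They use weighting (Huber et al., 2020; Huang et al., 2022), kernel embeddings (Singh et al., 2021), or a smoothed influence function (Xu et al., 2021; Zenati et al., 2025). Xu et al. obtain the pointwise rate $n^{-2/(d+4)}$ under three derivatives in the treatment and conditions on three products of nuisance errors. They note that the surface is hard to learn without shape constraints, and that larger $d$ calls for further structure. They leave estimation of whole curves from pseudo-outcomes to future work. To our knowledge, the best accuracy attainable under shape constraints has not been determined.

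More is known about the total effect. Kennedy et al. (2017) reduce the dose-response curve to a regression of a pseudo-outcome on the treatment. Westling et al. (2020) treat monotone curves, Kim and Wang (2026) obtain minimax rates in kernel classes, and Foster and Syrgkanis (2023) and Bonvini and Kennedy (2022) bound the integrated error by the complexity of the whole target class. These results do not settle the mediation problem. The complexity of the whole class gives a $2d$-dimensional rate. A section $\psi_0(\cdot,a')$ cannot be fitted by a regression of its own, because correcting the mediator model requires observations with treatment $a'$.

In this paper we show that the sections nevertheless determine the risk. We work under integrated squared error, boundedness, strict positivity and the product conditions of Xu et al. For bounded star-shaped section classes containing small increasing linear functions, we prove a lower bound (Theorem 1) and construct a multiply robust estimator that attains it (Theorem 2). The bounds agree up to a constant that depends on neither $n$, $d$ nor the classes. The main step is to dominate the covariances of the two influence function corrections by commuting operators. Their noise can then be split spectrally, and each part charged to one family of sections. We deduce the rates for monotone and concave surfaces (Theorem 3), up to logarithms in the monotone case with $d=2$. That theorem includes an example in which the effects are polynomially harder to estimate than the surface.

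Several tools are borrowed. The description of regression risk by local entropy is due to Le Cam (1973), Birgé (1983) and Yang and Barron (1999); see Prasadan and Neykov (2024) for star-shaped classes. Our selection rule follows Audibert and Catoni (2011), and debiased risk estimates appear in Díaz and van der Laan (2013). The lower bounds for the product terms use random signs as in Robins et al. (2009), in the framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Diagonals of separately convex functions have been studied in analysis by Kurka and Pokorný (2017).

Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 states the minimax bounds, Section 5 applies them to shape constraints, and Section 6 discusses their scope.

## 2 Mediation Analysis

We observe $n$ independent copies of $(X,A,M,Y)$, consisting of covariates, a treatment $A\in\mathcal A=[0,1]^d$, a mediator and an outcome. Let $\psi_0(a,a')=\mathbb E[Y^{(a,M^{(a')})}]$, and let $\theta_0(a)=\psi_0(a,a)$ be its diagonal. The natural direct and indirect effects are

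$$NDE(a,a')=\psi_0(a,a')-\theta_0(a'),\qquad NIE(a,a')=\theta_0(a)-\psi_0(a,a').$$

There are three nuisance functions:

- $\gamma(a,m,x)=\mathbb E[Y\mid A=a,M=m,X=x]$;
- $\alpha(a,m,x)$, the density of $M$ given $A=a$ and $X=x$, relative to a probability measure $\mu$;
- $\lambda(a,x)=1/f(a\mid x)$, the inverse treatment density.

Under consistency, sequential exchangeability and positivity (Xu et al., 2021, Assumption 1),

$$\psi_0(a,a')=\mathbb E[\eta(a,a',X)],\qquad \eta(a,a',x)=\int\gamma(a,m,x)\,\alpha(a',m,x)\,d\mu(m).\tag{1}$$

We fix versions of the nuisance functions, so that (1) defines $\psi_0$ everywhere. The estimates $\hat\gamma,\hat\alpha,\hat\lambda$ come from an independent sample and are treated as fixed, and $\hat\eta$ is obtained from them by (1).

**Assumption 1 (Boundedness).** We have $|Y|\le1$ and $|\hat\gamma|\le1$. For a known $\kappa\ge2$, the functions $\alpha,\lambda,\hat\alpha,\hat\lambda$ take values in $[1/\kappa,\kappa]$.

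Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of Lebesgue measure on $\mathcal A$ or $\mathcal A^2$, and $(g\otimes k)(a,a')=g(a)k(a')$.

### 2.1 Estimating Weighted Averages of the Surface

On one fold, the estimator of Xu et al. is

$$\begin{aligned}\hat\psi^{MR}(a,a')=\frac1n\sum_i\Big[&K_h(A_i-a)\hat\lambda(a,X_i)\frac{\hat\alpha(a',M_i,X_i)}{\hat\alpha(a,M_i,X_i)}\{Y_i-\hat\gamma(a,M_i,X_i)\}\\&+K_h(A_i-a')\hat\lambda(a',X_i)\{\hat\gamma(a,M_i,X_i)-\hat\eta(a,a',X_i)\}+\hat\eta(a,a',X_i)\Big],\end{aligned}$$

where $K_h$ is a kernel with bandwidth $h$. We keep its two corrections as function-valued pseudo-outcomes,

$$U_i(a')=\hat\lambda(A_i,X_i)\frac{\hat\alpha(a',M_i,X_i)}{\hat\alpha(A_i,M_i,X_i)}\{Y_i-\hat\gamma(A_i,M_i,X_i)\},$$

$$V_i(a)=\hat\lambda(A_i,X_i)\{\hat\gamma(a,M_i,X_i)-\hat\eta(a,A_i,X_i)\}.$$

For a weight $\nu\in L_2(\mathcal A^2)$, a multiply robust score for $\langle\nu,\psi_0\rangle$ is

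$$Z_i(\nu)=\int\nu(A_i,a')U_i(a')\,da'+\int\nu(a,A_i)V_i(a)\,da+\langle\nu,\hat\eta(\cdot,\cdot,X_i)\rangle.\tag{2}$$

Since $A_i$ has a density given the covariates, the version of $\nu$ is almost surely irrelevant.

## 3 Shape-Constrained Mediation Analysis

Call a class $\mathcal G$ of measurable functions from $\mathcal A$ to $[-1,1]$ *admissible* if it has two properties. It is star-shaped, meaning that $cg\in\mathcal G$ whenever $g\in\mathcal G$ and $0\le c\le1$. It also contains $b_0+b_1a_1$ for $|b_0|\le1/2$ and $0\le b_1\le1/2$, where $a_1$ is the first coordinate of $a$. The class need not be convex.

**Assumption 2 (Structure of the Surface).** The surface $\psi_0$ lies in a class $\mathcal F$, and there are admissible classes $\mathcal G_1,\mathcal G_2$ such that:

1. $\psi(\cdot,a')\in\mathcal G_1$ and $\psi(a,\cdot)\in\mathcal G_2$ for all $\psi\in\mathcal F$ and $a,a'\in\mathcal A$.
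2. $\mathcal F$ contains the surfaces $g(a)/2$ for $g\in\mathcal G_1$, the surfaces $g(a')/2$ for $g\in\mathcal G_2$, and the planes $ba_1+b'a_1'$ for $0\le b,b'\le1/2$.

Part 2 is automatic if part 1 is the only constraint. It also permits joint constraints, such as concavity in $(a,a')$.

Let $D_{\mathcal G}(\delta)$ be the logarithm of the largest size of a subset of $\mathcal G$ whose pairwise distances lie in $[\delta,4\delta]$. The critical radius is

$$\rho_n(\mathcal G)=\sup\{\delta>0:D_{\mathcal G}(\delta)\ge n\delta^2\}.$$

Up to constants, this is the minimax error of ordinary regression on $A$ over $\mathcal G$ (Prasadan and Neykov, 2024). Using two constant functions shows that $n\rho_n(\mathcal G)^2\ge\log2$.

**Estimation Procedure.** Put $\delta=2\max\{\rho_n(\mathcal G_1),\rho_n(\mathcal G_2)\}$. Let $\mathcal N_j$ be a maximal subset of $\mathcal G_j$ with pairwise distances at least $\delta$. It is finite by Lemma 1 of the Supplementary Material. Partition $\mathcal A$ into congruent cubes $I_1,\dots,I_N$, so small that every member of $\mathcal N_1\cup\mathcal N_2$ is within $\delta$ of its cubewise average. A *candidate* is a pair $\varphi=(\varphi_1,\varphi_2)$ with

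$$\varphi_1=\sum_\ell g_{1\ell}\otimes1_{I_\ell},\qquad\varphi_2=\sum_\ell1_{I_\ell}\otimes g_{2\ell},\qquad g_{j\ell}\in\mathcal N_j,\qquad\|\varphi_1-\varphi_2\|\le8\delta.$$

Next we merge each pair into one surface. Let $\Pi_n$ be the product of $\mu$ and the empirical law of the covariates. Let $S_\gamma$ and $S_\alpha$ be the positive semidefinite operators on $L_2(\mathcal A)$ with kernels

$$\int\hat\gamma(a,m,x)\hat\gamma(\tilde a,m,x)\,d\Pi_n,\qquad\int\hat\alpha(a,m,x)\hat\alpha(\tilde a,m,x)\,d\Pi_n.$$

Take complete orthonormal eigenbases, with $S_\gamma u_j=s_ju_j$ and $S_\alpha v_k=t_kv_k$. Reading $0/0$ as $1/2$, define

$$W_1(u_j\otimes v_k)=\frac{t_k}{s_j+t_k}\,u_j\otimes v_k,\qquad W_2=\mathrm{Id}-W_1.\tag{3}$$

The merged surface is $\bar\varphi=W_1\varphi_1+W_2\varphi_2$.

Finally, let $\hat Z(\nu)$ be the average of the $Z_i(\nu)$ after each is clipped to $[-\tau,\tau]$, where $\tau=480\kappa^8$. With $k_\ell=N1_{I_\ell}$, compare two candidates by

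$$T(\varphi,\varphi')=\|\bar\varphi\|^2-\|\bar\varphi'\|^2+\frac2N\sum_\ell\Big[\hat Z\big(W_1\{(g'_{1\ell}-g_{1\ell})\otimes k_\ell\}\big)+\hat Z\big(W_2\{k_\ell\otimes(g'_{2\ell}-g_{2\ell})\}\big)\Big].$$

This estimates $\|\bar\varphi-\psi_0\|^2-\|\bar\varphi'-\psi_0\|^2$. Our estimator $\hat\psi$ is the merged surface of a candidate $\hat\varphi$ that minimizes $\max_{\varphi'}T(\varphi,\varphi')$.

**Remark on the splitting.** The weight $g\otimes k_\ell$ probes a single section. For this weight, the first term of (2) has variance $O(\|g\|^2)$, but the variance of the second can be of order $N\|g\|^2$. After $W_1$ is applied, the whole score has variance $O(\|g\|^2)$, however large $N$ is. The operator $W_2$ does the same for the other family of sections. No signal is lost, because the two operators sum to the identity. The multipliers in (3) are those of a Wiener filter, used here to separate two noises from each other. $\diamond$

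## 4 Minimax Analysis

Let $r_\gamma(a)$, $r_\alpha(a)$ and $r_\lambda(a)$ be the $L_2(\mu\times P_X)$ errors of the nuisance estimates at treatment level $a$. Under Assumption 1 these are equivalent to the norms of Xu et al. The next condition is a finite-sample form of their Assumption 5.

**Assumption 3 (Products of Nuisance Errors).** For given $\epsilon_1,\epsilon_2,\epsilon_3\in[0,1]$ and all $a,a'\in\mathcal A$,

$$r_\alpha(a')r_\gamma(a)\le\epsilon_1,\qquad r_\lambda(a')r_\gamma(a)\le\epsilon_2,\qquad r_\lambda(a')r_\alpha(a)\le\epsilon_3.$$

Write $\epsilon=\epsilon_1+\epsilon_2+\epsilon_3$. To define the minimax risk, take $X\in[0,1]$, $M\in[-1,1]$ and $\mu$ uniform, and let

$$R_n(\psi)=\sup_{\hat\gamma,\hat\alpha,\hat\lambda}\ \inf_{\tilde\psi}\ \sup_P\ \big(\mathbb E_P\|\tilde\psi-\psi_0\|^2\big)^{1/2}.$$

The estimator $\tilde\psi$ may use the sample and the nuisance estimates. The inner supremum is over laws that satisfy Assumptions 1 and 3 and have $\psi_0\in\mathcal F$. Define $R_n(NDE)$ and $R_n(NIE)$ in the same way.

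**Theorem 1.** *Under Assumption 2, there is an absolute constant $c>0$ such that, for every $n$,*

$$R_n(\psi)\ge c\{\rho_n(\mathcal G_1)+\rho_n(\mathcal G_2)+\epsilon\},$$

$$R_n(NDE)\ge c\{\rho_n(\mathcal G_1)+\epsilon\},\qquad R_n(NIE)\ge c\{\rho_n(\mathcal G_2)+\epsilon\}.$$

The next result shows that the bound for the surface is always attained. It holds for arbitrary covariate and mediator spaces.

**Theorem 2.** *Under Assumptions 1, 2.1 and 3, there is a constant $C$, depending only on $\kappa$, such that for every $n$,*

$$\big(\mathbb E\|\hat\psi-\psi_0\|^2\big)^{1/2}\le C\{\rho_n(\mathcal G_1)+\rho_n(\mathcal G_2)+\epsilon\}.$$

*If $\theta_0$ also lies in an admissible class $\mathcal G_0$, then $NDE$ and $NIE$ have estimators satisfying the same bound with $\rho_n(\mathcal G_0)$ added inside the braces.*

The proofs are collected in the Supplementary Material. Together, the theorems give

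$$R_n(\psi)\asymp\rho_n(\mathcal G_1)+\rho_n(\mathcal G_2)+\epsilon_1+\epsilon_2+\epsilon_3.$$

**Remark on multiple robustness.** The estimator does not use $\epsilon$. If two nuisance estimates are exact, it attains the regression rate however poor the third is. No nuisance function needs to be continuous in the treatment. Conversely, none of the three product conditions can be weakened without further information about the nuisance functions. $\diamond$

## 5 Application to Monotone and Concave Surfaces

We consider three classes of surfaces with values in $[-1,1]$:

- $\mathcal F_{\rm mon}$: nondecreasing in every coordinate, so that more treatment does not lower the mean outcome along either pathway.
- $\mathcal F_{\rm con}$: jointly concave in $(a,a')$.
- $\mathcal F_{\rm sep}$: 1-Lipschitz, concave in $a$ for each $a'$, and concave in $a'$ for each $a$. This expresses diminishing returns along each pathway.

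In this section, constants may depend on $d$ and $\kappa$, and $n$ is sufficiently large.

**Theorem 3.** *The minimax risks of Section 4 have the following orders.*

1. *Over $\mathcal F_{\rm mon}$, all three are of order $n^{-1/3}+\epsilon$ if $d=1$, and $n^{-1/(2d)}+\epsilon$ if $d\ge3$. If $d=2$, the first term is $n^{-1/4}$ up to logarithmic factors.*
2. *Over $\mathcal F_{\rm con}$, all three are of order $n^{-2/(d+4)}+\epsilon$.*
3. *Over $\mathcal F_{\rm sep}$,*

$$R_n(\psi)\asymp n^{-2/(d+4)}+\epsilon,\qquad R_n(NDE)\asymp R_n(NIE)\asymp n^{-1/(d+2)}+\epsilon.$$

By Theorems 1 and 2, the Lipschitz condition alone already gives the rate $n^{-1/(d+2)}+\epsilon$. Separate concavity therefore improves the rate for the surface and leaves the rate for the effects unchanged. In the example behind part 3, a ridge along the diagonal supplies enough curvature in each argument to hide bumps whose height is proportional to their width. The bumps occupy little of the surface, but they alter $\theta_0$, which enters the effects at every pair of treatment levels.

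The rates of Theorem 3 cannot in general be reached by retuning the kernel estimator. This is an instance of a known weakness of linear smoothers (Donoho and Johnstone, 1998).

**Proposition 1.** *Let $d=1$ and $\epsilon=0$. For any nonrandom kernel and bandwidth, the worst-case value of $(\mathbb E\|\hat\psi^{MR}-\psi_0\|^2)^{1/2}$ is at least $cn^{-1/4}$ over $\mathcal F_{\rm mon}$, and at least $cn^{-3/8}$ over $\mathcal F_{\rm con}$.*

The minimax rates in these cases are $n^{-1/3}$ and $n^{-2/5}$. In low dimensions they are attained by a convex program with no tuning parameter.

**Proposition 2.** *Let $\mathcal F=\mathcal F_{\rm mon}$ with $d=1$, or $\mathcal F=\mathcal F_{\rm con}$ with $d\le3$. Let $\tilde\psi$ minimize $\|\psi\|^2-\frac2n\sum_iZ_i(\psi)$ over $\mathcal F$, to within $1/n$. Under Assumptions 1 and 3, with $\psi_0\in\mathcal F$, the estimator $\tilde\psi$ attains the rate for $R_n(\psi)$ in Theorem 3.*

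## 6 Discussion

We have shown that, under the stated conditions, a mediation surface is as hard to estimate as the harder of its two families of sections. The table compares the resulting rates, for $\epsilon=0$, with those of ordinary regression on $2d$ variables under the same constraint.

| Constraint | Regression on $2d$ variables | Surface | NDE and NIE |
|---|---|---|---|
| Monotone, $d=1$ | $n^{-1/4}$, up to logarithms | $n^{-1/3}$ | $n^{-1/3}$ |
| Monotone, $d\ge3$ | $n^{-1/(4d)}$ | $n^{-1/(2d)}$ | $n^{-1/(2d)}$ |
| Jointly concave | $n^{-1/(d+2)}$ | $n^{-2/(d+4)}$ | $n^{-2/(d+4)}$ |
| Separately concave, Lipschitz | no faster than $n^{-1/(d+2)}$ | $n^{-2/(d+4)}$ | $n^{-1/(d+2)}$ |

The results concern integrated error and do not give confidence intervals at a fixed pair of treatment levels. The general estimator searches a very large finite set and is not meant for computation. Least squares cannot be expected to replace it in all cases, since it is suboptimal even for ordinary convex regression when $d\ge5$ (Kur et al., 2024).

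An open question is whether the result extends to path-specific effects with three or more treatment arguments. The natural covariance bounds then need not commute, so the splitting (3) does not apply.

---

# Supplementary Material

This supplement first proves three lemmas and then the results of the main text, in the order stated.

## 1 Proofs

**Lemma 1.** *Let $\mathcal G$ be admissible and $k\ge1$ an integer. A subset of $\mathcal G$ that has pairwise distances at least $\delta$, and lies in a ball of radius $2^k\delta$, has at most $\exp\{kD_{\mathcal G}(\delta)\}$ elements.*

*Proof.* Shrinking a set toward zero shows that $D_{\mathcal G}$ is nonincreasing. The case $k=1$ follows from the definition. For $k>1$, take a maximal $2^{k-1}\delta$-separated subset of the given set. It has at most $\exp\{D_{\mathcal G}(2^{k-1}\delta)\}\le\exp\{D_{\mathcal G}(\delta)\}$ points, and the balls of radius $2^{k-1}\delta$ around them cover the set. Apply induction in each ball. ∎

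Write $\mathbb E_n$ for expectation given $X_1,\dots,X_n$.

**Lemma 2.** *Under Assumptions 1 and 3, there is a surface $\psi_n$, depending on the covariates, such that $n^{-1}\sum_i\mathbb E_nZ_i(\nu)=\langle\nu,\psi_n\rangle$ for all $\nu$. For all $a,a'$, and a constant $C$ depending only on $\kappa$,*

$$|\mathbb E\psi_n(a,a')-\psi_0(a,a')|\le C\epsilon,\qquad\operatorname{var}\psi_n(a,a')\le C/n.$$

*Proof.* Indicate the treatment argument by a subscript and suppress $(m,x)$. Integrating (2) given $X_i=x$ yields $\langle\nu,\Psi_x\rangle$, where

$$\Psi_x(a,a')=\int\frac{\hat\lambda_a\alpha_a}{\lambda_a\hat\alpha_a}\hat\alpha_{a'}(\gamma_a-\hat\gamma_a)\,d\mu+\frac{\hat\lambda_{a'}}{\lambda_{a'}}\int\hat\gamma_a(\alpha_{a'}-\hat\alpha_{a'})\,d\mu+\int\hat\gamma_a\hat\alpha_{a'}\,d\mu.$$

Set $\psi_n=n^{-1}\sum_i\Psi_{X_i}$. The variance bound holds because $\Psi_x$ is bounded. Moreover,

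$$\Psi_x(a,a')-\eta(a,a',x)=\int\Big(\frac{\hat\lambda_a\alpha_a}{\lambda_a\hat\alpha_a}\hat\alpha_{a'}-\alpha_{a'}\Big)(\gamma_a-\hat\gamma_a)\,d\mu+\Big(\frac{\hat\lambda_{a'}}{\lambda_{a'}}-1\Big)\int\hat\gamma_a(\alpha_{a'}-\hat\alpha_{a'})\,d\mu.$$

By Cauchy–Schwarz, the absolute bias is at most

$$C\big[r_\gamma(a)\{r_\lambda(a)+r_\alpha(a)+r_\alpha(a')\}+r_\lambda(a')r_\alpha(a')\big],$$

and Assumption 3 applies. ∎

**Lemma 3.** *Under Assumption 1, $W_1$ and $W_2$ are contractions. If $\nu=W_1(g\otimes k_\ell)$ or $\nu=W_2(k_\ell\otimes g)$ with $g\in L_2(\mathcal A)$, then*

$$\frac1n\sum_i\mathbb E_nZ_i(\nu)^2\le15\kappa^8\|g\|^2.$$

*Proof.* The multipliers in (3) lie in $[0,1]$, which gives the first claim. For any $\nu=\sum_{j,k}\nu_{jk}\,u_j\otimes v_k$, put

$$F(a,m,x)=\int\nu(a,a')\hat\alpha(a',m,x)\,da',\qquad G(a',m,x)=\int\nu(a,a')\hat\gamma(a,m,x)\,da.$$

By the definitions of $S_\alpha$ and $S_\gamma$,

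$$Q_1(\nu):=\iint F^2\,da\,d\Pi_n=\sum_{j,k}t_k\nu_{jk}^2,\qquad Q_2(\nu):=\iint G^2\,da'\,d\Pi_n=\sum_{j,k}s_j\nu_{jk}^2.$$

The three terms of (2) are bounded in absolute value by

$$2\kappa^2|F(A_i,M_i,X_i)|,\qquad\kappa|G(A_i,M_i,X_i)|+\kappa^2\!\int|G(A_i,m,X_i)|\,d\mu,\qquad\iint|F(a,m,X_i)|\,da\,d\mu.$$

Given $X_i$, the densities of $A_i$ and of $(A_i,M_i)$ are at most $\kappa$ and $\kappa^2$. Squaring and applying Jensen's inequality gives

$$\frac1n\sum_i\mathbb E_nZ_i(\nu)^2\le15\kappa^6\{Q_1(\nu)+Q_2(\nu)\}.$$

Both quadratic forms are diagonal in the same basis, so

$$(Q_1+Q_2)(W_1\nu)=\sum_{j,k:\,s_j+t_k>0}\frac{t_k^2}{s_j+t_k}\nu_{jk}^2\le Q_1(\nu).$$

In the same way, $(Q_1+Q_2)(W_2\nu)\le Q_2(\nu)$. Finally, $k_\ell$ is a probability density, so $Q_1(g\otimes k_\ell)\le\kappa^2\|g\|^2$ and $Q_2(k_\ell\otimes g)\le\|g\|^2$. ∎

### 1.1 Proof of Theorem 1

All constructions use the following laws. Write $w=\operatorname{sgn}(m)$ and $z=|m|$, with $\operatorname{sgn}(0)=1$. Let $X$ be uniform, let $A$ have conditional density $f(a\mid x)\in[1/2,2]$, let $Y\in\{-1,1\}$, and set

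$$\alpha=1+w\,p(a,z,x),\qquad\gamma=w\,q(a,z,x),\qquad|p|\le1/2,\quad|q|\le1.$$

Assumption 1 holds. The density of an observation relative to the uniform law, and the surface, are

$$f+wfp+ywfq+yfpq,\qquad\psi_0(a,a')=\iint q(a,z,x)\,p(a',z,x)\,dz\,dx.\tag{4}$$

Suppose that two such laws have $f=1$ and $|q|\le1/2$, and differ only in $q$ or only in $p$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$\mathrm{KL}\le2\iiint\{(q-\tilde q)^2+(p-\tilde p)^2\}\,da\,dz\,dx.\tag{5}$$

**Proof for the section terms.** Choose $\delta\ge\rho_n(\mathcal G_1)/2$ and $g_1,\dots,g_J\in\mathcal G_1$, with pairwise distances in $[\delta,4\delta]$ and $\log J\ge n\delta^2$. Take $f=1$, $p=1/2$ and $q=c_0g_j(a)$, where $c_0\le1/2$. The surfaces $c_0g_j(a)/2$ lie in $\mathcal F$ and are $c_0\delta/2$ apart. Let the nuisance estimates be the nuisance functions for $j=1$. Then $r_\alpha=r_\lambda=0$, so Assumption 3 holds.

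By (5), the divergence between any two sample laws is at most $32c_0^2\log J$. For a small absolute $c_0$, every test among the $J$ laws therefore has worst-case error probability bounded below by an absolute constant (Tsybakov, 2009, Theorem 2.2 for $J=2$ and Theorem 2.5 for $J\ge3$). Hence $R_n(\psi)\ge c\rho_n(\mathcal G_1)$.

In this family, $\psi_0(a,a')=\int NDE(a,\tilde a)\,d\tilde a+\mathbb EY$. Estimating $\mathbb EY$ by the sample mean shows that $R_n(NDE)\ge c\rho_n(\mathcal G_1)-n^{-1/2}$. The two laws with $q=0$ and $q=a_1/(2\sqrt n)$ give $R_n(NDE)\ge cn^{-1/2}$, by (5) and the two-point bound. Combining these inequalities gives $R_n(NDE)\ge c\rho_n(\mathcal G_1)$, with a smaller $c$.

For $\mathcal G_2$, exchange the roles of $p$ and $q$, and use $\psi_0(a,a')=\mathbb EY-\int NIE(\tilde a,a')\,d\tilde a$.

**Proof for the product terms.** Define a base law $P_*$ by $f=1$ and

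$$(q_*,p_*)=\begin{cases}(a_1/4,\ 1/4),&z<1/4,\\(1/4,\ a_1/4),&1/4\le z<1/2,\\(0,\ 0),&z\ge1/2.\end{cases}$$

Its surface is $\psi_*=(a_1+a_1')/64$. Let the nuisance estimates be the nuisance functions of $P_*$.

Divide the range of $X$ into $2n^2$ equal intervals, and each interval into quarters. Assign the four values in $\{-1,1\}^2$ to the quarters in uniformly random order, independently across intervals. This defines $\sigma(x)=(\sigma_1(x),\sigma_2(x))$. In case $j$, put $e=\sqrt{\epsilon_j}/8$ and modify $P_*$ as follows.

1. For $z\ge1/2$, take $q=e(\sigma_1-\sigma_2a_1)$ and $p=e(\sigma_1a_1+\sigma_2)$. The surface is $\psi_*+e^2(a_1'-a_1)/2$.
2. Take $f=1+e\sigma_1\operatorname{sgn}(a_1-1/2)$ and $q=q_*/f$. The surface is $\psi_*/(1-e^2)$.
3. Take the same $f$, with $p=p_*/f$ and $q=q_*$. The surface is again $\psi_*/(1-e^2)$.

In each case the surface is a plane in $\mathcal F$ that does not depend on $\sigma$. The two errors in the $j$th product are at most $2e$ and the remaining error is zero, so Assumption 3 holds. Each of $\psi_0$, $NDE$ and $NIE$ differs in norm from its value under $P_*$ by at least $ce^2$.

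If $\sigma(x)$ is averaged over its four values, then $f$, $fp$, $fq$ and $fpq$ average to $1$, $p_*$, $q_*$ and $p_*q_*$. By (4), the averaged density is that of $P_*$. With probability at least $1/2$, the $X_i$ fall in distinct intervals. Given such covariates, the $\sigma(X_i)$ are independent and uniform. The mixture of sample laws is therefore within total variation $1/2$ of $P_*^n$. The two-point bound, applied to $P_*^n$ and this mixture, shows that all three risks are at least $c\epsilon_j$.

Taking the largest of the bounds for each risk proves the theorem. ∎

### 1.2 Proof of Theorem 2

We find a candidate near the truth, bound the noise one cube at a time, and then analyze the selection rule. By the choice of $\delta$, we have $n\delta^2\ge1$ and $D_{\mathcal G_j}(\delta)\le n\delta^2$.

**Approximation.** Every member of $\mathcal G_2$ is within $\delta$ of $\mathcal N_2$. Since cubewise averaging is an orthogonal projection, every member is within $2\delta$ of its own cubewise average. Draw $a'_\ell$ uniformly from $I_\ell$. Applying this bound to each $\psi_0(a,\cdot)$ gives

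$$\mathbb E\sum_\ell\int_{I_\ell}\|\psi_0(\cdot,a')-\psi_0(\cdot,a'_\ell)\|^2\,da'\le2(2\delta)^2.$$

Fix points $a_\ell'$ for which the sum is at most $9\delta^2$, and choose $g^*_{1\ell}\in\mathcal N_1$ within $\delta$ of $\psi_0(\cdot,a'_\ell)$. The resulting surface satisfies $\|\varphi_1^*-\psi_0\|\le4\delta$. Construct $\varphi_2^*$ symmetrically. Then $\varphi^*=(\varphi_1^*,\varphi_2^*)$ is a nonrandom candidate.

Put $e_n=12\delta+\|\psi_n-\psi_0\|$. Since the $W_j$ are contractions that sum to the identity, $\|\bar\varphi^*-\psi_0\|\le8\delta$, and $\|\varphi_j-\bar\varphi\|\le8\delta$ for every candidate. Hence

$$\|\bar\varphi^*-\psi_n\|\le e_n,\qquad\|\varphi_j-\varphi_j^*\|\le\|\bar\varphi-\psi_n\|+e_n.\tag{6}$$

**Noise.** Condition on the covariates, which fixes $W_1$ and $W_2$. If $\bar u$ is $u$ clipped to $[-1,1]$, then $e^{\bar u}\le1+u+u^2$ for every real $u$. For $\nu$ and $g$ as in Lemma 3, conditional independence and Lemmas 2 and 3 give

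$$\mathbb E_n\exp\Big[\frac n\tau\{\hat Z(\nu)-\langle\nu,\psi_n\rangle\}\Big]\le\exp\Big(\frac{15\kappa^8n\|g\|^2}{\tau^2}\Big)=\exp\Big(\frac{n\|g\|^2}{32\tau}\Big).\tag{7}$$

For $g\in\mathcal N_1$, write $\nu_g=W_1\{(g-g_{1\ell}^*)\otimes k_\ell\}$, and let

$$\zeta_{1\ell}=\max_{g\in\mathcal N_1}\Big\{\hat Z(\nu_g)-\langle\nu_g,\psi_n\rangle-\tfrac1{16}\|g-g_{1\ell}^*\|^2\Big\}.$$

Define $\zeta_{2\ell}$ symmetrically. Group the $g\ne g^*_{1\ell}$ by the shells $2^{k-1}\delta\le\|g-g_{1\ell}^*\|<2^k\delta$. By (7) and Lemma 1,

$$\mathbb E_ne^{n\zeta_{1\ell}/\tau}\le\sum_{g\in\mathcal N_1}e^{-n\|g-g_{1\ell}^*\|^2/(32\tau)}\le1+\sum_{k\ge1}\exp\Big\{n\delta^2\Big(k-\frac{4^{k-1}}{32\tau}\Big)\Big\}\le e^{Cn\delta^2}.$$

The last step uses $n\delta^2\ge1$ and the fact that $2k-4^{k-1}/(32\tau)$ is bounded above. Jensen's inequality gives $\mathbb E\zeta_{1\ell}\le C\delta^2$, and likewise for $\zeta_{2\ell}$. Thus

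$$\zeta:=\frac1N\sum_\ell(\zeta_{1\ell}+\zeta_{2\ell})\quad\text{satisfies}\quad\mathbb E\zeta\le C\delta^2.$$

Because the cubes are averaged, the bound depends on neither $N$ nor the number of candidates.

**Selection.** The weights that appear in $T(\varphi^*,\varphi)$, summed and divided by $N$, equal $\bar\varphi-\bar\varphi^*$. Also, $N^{-1}\sum_\ell\|g_{j\ell}-g_{j\ell}^*\|^2=\|\varphi_j-\varphi_j^*\|^2$. For every candidate $\varphi$, the definition of $\zeta$ and (6) therefore give

$$\begin{aligned}T(\varphi^*,\varphi)&\le\|\bar\varphi^*-\psi_n\|^2-\|\bar\varphi-\psi_n\|^2+\tfrac18\sum_{j=1}^2\|\varphi_j-\varphi_j^*\|^2+2\zeta\\&\le\Lambda-\tfrac12\|\bar\varphi-\psi_n\|^2,\end{aligned}$$

where $\Lambda=\frac32e_n^2+2\zeta$. Clipping is an odd function, so $T$ is antisymmetric. It follows that

$$\tfrac12\|\hat\psi-\psi_n\|^2-\Lambda\le T(\hat\varphi,\varphi^*)\le\max_\varphi T(\hat\varphi,\varphi)\le\max_\varphi T(\varphi^*,\varphi)\le\Lambda.$$

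By Lemma 2, $\mathbb E\|\psi_n-\psi_0\|^2\le C(\epsilon^2+1/n)$. Since $1/n\le\delta^2$, we obtain $\mathbb E\|\hat\psi-\psi_0\|^2\le C(\delta^2+\epsilon^2)$.

**The diagonal.** Use the doubly robust score

$$Z_i^0(g)=g(A_i)\hat\lambda(A_i,X_i)\{Y_i-\hat\eta(A_i,A_i,X_i)\}+\int g(a)\hat\eta(a,a,X_i)\,da.$$

Its conditional mean, averaged over $i$, is $\langle g,\theta_n\rangle$, where $\theta_n(a)=\psi_n(a,a)$. Its conditional second moment is at most $15\kappa^8\|g\|^2$. Thus its clipped average $\hat Z^0$ satisfies (7).

Take $\delta=2\rho_n(\mathcal G_0)$, and let the candidates be a maximal $\delta$-separated subset of $\mathcal G_0$. Select $\hat\theta$ using $T(g,g')=\|g\|^2-\|g'\|^2+2\hat Z^0(g'-g)$. The noise and selection steps apply with a single maximum, centered at a candidate within $\delta$ of $\theta_0$. Since Lemma 2 holds on the diagonal, they give $\mathbb E\|\hat\theta-\theta_0\|^2\le C\{\rho_n(\mathcal G_0)^2+\epsilon^2\}$. Estimate the effects by $\hat\psi(a,a')-\hat\theta(a')$ and $\hat\theta(a)-\hat\psi(a,a')$. ∎

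### 1.3 Proof of Theorem 3

**Critical radii.** Let $H(\delta)$ be the logarithm of the $L_2$ covering number of an admissible class $\mathcal G$. Then $D_{\mathcal G}(\delta)\le H(\delta/3)$, and Lemma 1 gives $H(\delta)\le H(2^k\delta)+kD_{\mathcal G}(\delta)$. If $H(\delta)\asymp\delta^{-\beta}$, a large fixed $k$ yields $D_{\mathcal G}(\delta)\asymp\delta^{-\beta}$, and hence $\rho_n(\mathcal G)\asymp n^{-1/(2+\beta)}$. If the order of $H$ is known up to logarithmic factors, taking $k=\lceil\log_2(1/\delta)\rceil$ gives the conclusion up to logarithmic factors.

For bounded functions on $\mathcal A$, the exponents are as follows.

- Monotone functions have $\beta=1$ for $d=1$ and $\beta=2(d-1)$ for $d\ge3$. For $d=2$ they have $\beta=2$ up to logarithmic factors (Gao and Wellner, 2007).
- Concave functions have $\beta=d/2$ (Guntuboyina and Sen, 2013). So do 1-Lipschitz concave functions. For the lower bound, add arbitrary subsets of $h^{-d}$ disjoint smooth bumps of width $h$ and height $ch^2$ to $-|a|^2/(4d)$, and apply the Varshamov–Gilbert bound.
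- Lipschitz functions have the classical exponent $\beta=d$.

All three classes of surfaces satisfy Assumption 2. The diagonal is monotone for $\mathcal F_{\rm mon}$, concave for $\mathcal F_{\rm con}$, and $\sqrt2$-Lipschitz for $\mathcal F_{\rm sep}$. Theorems 1 and 2 now give every claim except the lower bound $n^{-1/(d+2)}$ in part 3.

**The separately concave example.** Let $h=1/\lceil n^{1/(d+2)}\rceil\le1/2$, and divide $\mathcal A$ into cubes $B_j$ of side $h$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\chi_j$ be its rescaled copy on $B_j$. For $\omega\in\{0,1\}^{h^{-d}}$, we use the laws (4) with $f=1$.

On $z<1/2$, let the uniform variable $z$ generate three independent uniform variables $\iota\in\{1,\dots,d\}$, $\xi\in[-1,2]$ and $\xi'\in[-h,h]$. Set

$$q=\tfrac12\operatorname{sgn}(a_\iota-\xi),\qquad p=\tfrac12\operatorname{sgn}(a_\iota+\xi'-\xi).$$

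On $z\ge1/2$, let $z$ generate independent uniform signs $\sigma_j$. Set

$$q=c_0h\sum_j\omega_j\sigma_j\chi_j(a),\qquad p=\tfrac12\sum_j\sigma_j\chi_j(a).$$

With $\Phi(u)=1-\frac23\mathbb E|u-\xi'|$, formula (4) gives

$$\psi_\omega(a,a')=\frac1{8d}\sum_{i=1}^d\Phi(a_i-a_i')+\frac{c_0h}4\sum_j\omega_j\chi_j(a)\chi_j(a').$$

Here $|\Phi'|\le2/3$ and $\Phi''(u)=-\frac2{3h}1\{|u|<h\}$ almost everywhere.

Fix $a'\in B_j$. The Hessian in $a$ of the first term is negative semidefinite almost everywhere, and equals $-(12dh)^{-1}\mathrm{Id}$ inside $B_j$. The Hessian of the second term vanishes outside $B_j$ and has norm at most $Cc_0/h$. Both terms have Lipschitz gradients, so $\psi_\omega(\cdot,a')$ is concave when $c_0$ is a small constant. The same holds with the arguments exchanged. For small $c_0$ the surface is also 1-Lipschitz and bounded by one, so $\psi_\omega\in\mathcal F_{\rm sep}$.

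The functions $\alpha$ and $\lambda$ do not depend on $\omega$. Taking the nuisance estimates from $\omega=0$ makes all three products zero. By (5), changing one coordinate of $\omega$ gives a divergence of at most $2c_0^2nh^{d+2}\le1$ between the sample laws.

The sets $E_j=\{a\notin B_j,\ a'\in B_j\}$ are disjoint. On $E_j$, the direct effect equals a function free of $\omega$, minus $c_0h\omega_j\chi_j(a')^2/4$. Its two possible values there are at squared $L_2(E_j)$ distance at least $ch^{d+2}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives

$$R_n(NDE)^2\ge c\,h^{-d}h^{d+2}\asymp n^{-2/(d+2)}.$$

The sets $\{a\in B_j,\ a'\notin B_j\}$ give the same bound for $NIE$. ∎

### 1.4 Proof of Proposition 1

In (4), take $f=1$, $p=1/2$ and $q=2g(a)$, where $g$ is monotone or concave and $|g|\le1/2$. Then $\psi_0(a,a')=g(a)=\mathbb E[Y\mid A=a]$. With $\hat\gamma=0$, $\hat\alpha=\alpha$ and $\hat\lambda=1$, the estimator reduces to $n^{-1}\sum_iK_h(A_i-a)Y_i$.

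Let $L$ be the operator $(Lg)(a)=\int_0^1K_h(u-a)g(u)\,du$, and let $\|L\|_{HS}$ be its Hilbert–Schmidt norm. Since $Y^2=1$, the squared risk is

$$\|Lg-g\|^2+\frac{\|L\|_{HS}^2-\|Lg\|^2}n\ \ge\ \|Lg-g\|^2+\frac{3\|L\|_{HS}^2}{4n}.$$

Suppose that $e_1,\dots,e_J$ are orthonormal, and that each $be_j$ is a difference of two allowed curves. Then $\sup_g\|Lg-g\|\ge b\|Le_j-e_j\|/2$ for each $j$. The worst squared risk is therefore at least

$$\sum_j\Big\{\frac{b^2}{4J}\|Le_j-e_j\|^2+\frac3{4n}\|Le_j\|^2\Big\}\ge\frac18\min\Big(b^2,\frac Jn\Big).$$

For monotone curves, use multiples of the indicators of $J$ equal intervals. Then $b^2\asymp J^{-1}$, and we take $J\asymp n^{1/2}$. For concave curves, use multiples of the disjoint hat functions $\max\{(2J)^{-1},|a-x_j|\}-|a-x_j|$, centered at the midpoints $x_j$ of these intervals. Then $b^2\asymp J^{-3}$, and we take $J\asymp n^{1/4}$. ∎

### 1.5 Proof of Proposition 2

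The section class $\mathcal G$ is convex and has $L_2$ bracketing entropy at most $Cu^{-\beta}$ at radius $u$, with $\beta<2$. Here $\beta=1$ in the monotone case (van der Vaart and Wellner, 1996, Theorem 2.7.5), and $\beta=d/2$ in the concave case (Gao and Wellner, 2017).

Put $\delta=n^{-1/(2+\beta)}$ and $\Delta=\tilde\psi-\psi_0$, and let $\mathbb P_n$ denote the sample average. The definition of $\tilde\psi$ and Lemma 2 give

$$\|\Delta\|^2\le C\epsilon\|\Delta\|+2(\mathbb P_n-P)Z(\Delta)+1/n.\tag{8}$$

For each $a'$, let

$$\phi(a')=\sup\big\{|(\mathbb P_n-P)\{U(a')g(A)\}|:\ g\in\mathcal G-\psi_0(\cdot,a'),\ \|g\|\le\delta\big\}.$$

These functions are uniformly bounded and have bracketing integral $J\le C\delta^{1-\beta/2}$. Lemma 3.4.2 of van der Vaart and Wellner (1996) gives

$$\mathbb E\phi(a')\le\frac{CJ}{\sqrt n}\Big(1+\frac J{\delta^2\sqrt n}\Big)\le C\delta^2.$$

The variance bound for bounded empirical processes (Boucheron et al., 2013, Theorem 11.10) gives $\operatorname{var}\phi(a')\le C\{\delta^2+\mathbb E\phi(a')\}/n\le C\delta^4$. Hence $\mathbb E\|\phi\|^2\le C\delta^4$.

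By convexity of $\mathcal G$, the contribution of the first term of (2) to $(\mathbb P_n-P)Z(\Delta)$ is at most

$$\int\phi(a')\{1+\|\Delta(\cdot,a')\|/\delta\}\,da'\le\|\phi\|(1+\|\Delta\|/\delta).$$

The second term is handled symmetrically. The third contributes at most $\|\Delta\|\,\|(\mathbb P_n-P)\hat\eta\|$, and the last factor has second moment at most $C/n$. Substituting into (8) and solving the quadratic inequality gives $\mathbb E\|\Delta\|^2\le C(\delta^2+\epsilon^2)$. ∎
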